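# LinAudit: The Computational Price of Joint-Action Search in Multi-Agent Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

When the return of a team is a sum of per-agent terms, the greedy joint action is easy to find, but the exploration bonus still couples all agents. We determine what this coupling costs in a contextual linear bandit with $n$ agents, $d$ actions per agent, a shared $p$-dimensional parameter, and additive features that may depend on the past. Let $m=\min\{n,p\}$. We give LinAudit, a polynomial-time algorithm with regret $\tilde O(p^{3/4}m^{3/8}\sqrt T)$ over $T$ rounds, improving on the $\tilde O(p\sqrt{mT})$ of Thompson sampling. Under the bipartite planted clique conjecture, no polynomial-time learner can lower the exponent $3/8$ when $n$, $d\ge p^{1+\Omega(1)}$ and $T\ge p^3$ are fixed powers of $p$. In that regime, the minimax regret with unlimited computation is $\tilde\Theta(p^{3/4}m^{1/4}\sqrt T)$. Efficiency therefore costs a factor $m^{1/8+o(1)}$, and for $n\ge p$ the two rates are $p^{9/8}\sqrt T$ and $p\sqrt T$. We also show that the largest exploration bonus can be approximated within $5m^{1/4}$, and that this exponent is optimal under the same conjecture.

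## 1 Introduction

A team of $n$ agents with $d$ actions each has $d^n$ joint actions. MALinZero, by Tang, Chen and Lan [1], handles this in tree search by placing a linear bandit with $nd$ parameters at each node. Its analysis has two aims: regret governed by the dimension of the representation, and efficient selection of the joint action. For the second aim it proposes a $(1-\frac1e)$-approximation based on submodularity.

However, the regret analysis assumes that the optimistic action is found exactly. This is NP-hard even with two actions per agent [4]. Thompson sampling needs only per-agent maximization, but its guarantee is weaker by a polynomial factor [3]. This leaves open whether an additive representation can meet both aims at once.

We answer this question when the agents' features change with the state and may depend on earlier play. Under a standard average-case assumption the answer is no, and we find the exponent of the loss. Our contributions are the following.

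- We give a polynomial-time algorithm with regret $\tilde O(p^{3/4}m^{3/8}\sqrt T)$. At the dimension $p=nd$ used in [1], its regret is $\tilde O(nd^{3/4}\sqrt T)$, compared with $\tilde O(nd\sqrt T)$ for exact optimism (Theorem 1).
- We approximate the largest bonus within $5m^{1/4}$, and show that the exponent is optimal under bipartite planted clique (Theorem 2).
- Under the same conjecture, we prove a matching regret lower bound for all polynomial-time learners, when $n$, $d\ge p^{1+\Omega(1)}$ and $T\ge p^3$ are powers of $p$ (Theorem 3).
- For $nd\ge p$, $T\ge p^3$ and sufficiently large $d$ and $p$, we show unconditionally that the minimax regret is $\tilde\Theta(p^{3/4}m^{1/4}\sqrt T)$ (Theorems 1 and 4).

## 2 Related Works and Background

In round $t$, the environment reveals features $\phi_{t,i}(j)\in\mathbb R^p$ for $i\in[n]$ and $j\in[d]$. They may depend on the unknown $\theta^*$ and on all earlier actions and rewards. A joint action $a\in[d]^n$ has feature $\phi_t(a)=\sum_i\phi_{t,i}(a_i)$. We assume $\|\theta^*\|\le1$ and $\|\phi_t(a)\|\le1$. The learner plays $A_t$ and observes $X_t=\langle\theta^*,\phi_t(A_t)\rangle+\eta_t$, where $\eta_t$ is conditionally $1$-subgaussian. Its regret is
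$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\max_a\langle\theta^*,\phi_t(a)-\phi_t(A_t)\rangle .$$
Up to scaling, a single node of MALinZero has $p=nd$ and fixed $n$-hot features.

Polynomial time means $\mathrm{poly}(n,d,p,T)$ operations in the usual real-arithmetic model with Gaussian sampling. We put $L=\ln(4ndpT)$, and $\tilde O$ hides powers of $L$.

**Linear bandits with changing features.** Exact optimism has regret $\tilde O(p\sqrt T)$ [2]. With $K$ actions per round and features fixed in advance, the rate is $\sqrt{pT}$ up to powers of $\ln(KT)$ [6]. For adaptive features, Jin [5] obtained the rates $K^{1/4}\sqrt{pT}$ for $K\le p$ and $p^{3/4}(\ln K)^{1/4}\sqrt T$ for $K\ge p$, and left polynomial running time open. Our upper bound for unlimited computation thus also follows from [2, 5]. Theorem 4 shows that product action sets already attain it.

**Efficient exploration.** Thompson sampling gives $\tilde O(p\sqrt{mT})$ in our model [3]. This is the best earlier polynomial-time bound we know that depends only logarithmically on $d$. Zhu et al. [7] combine inverse gap weighting with the spanners of [8]. Gopalan [9] obtains the minimax rate on a compact action set with one linear optimization per round. Under our assumption, Theorem 3 rules out such a guarantee for adaptive features.

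**Techniques.** We borrow accuracy levels from [6], gap reweighting from [7], and determinant doubling from [8]. Our audit statistic is a variant of the decorrelating martingale of Deshpande et al. [10]. Trying the input vectors as search directions is familiar from sparse PCA and matrix norm approximation [11, 12]. Lemma 5 uses the rejection kernels of [13, 14], and Lemma 6 is a matrix form of adaptive Gaussian composition [15].

**Planted clique.** Our hardness results use the following conjecture, stated by Brennan and Bresler [16]. We assume it in the computational model above.

**Assumption 1 (Bipartite planted clique).** Let $N_1,N_2$ be polynomially related, and let $k_i\le N_i^{1/2-\epsilon}$ for a fixed $\epsilon>0$. Consider a uniform matrix in $\{0,1\}^{N_1\times N_2}$, and the same matrix with a uniformly random $k_1\times k_2$ submatrix set to ones. Every randomized polynomial-time test distinguishes them with advantage at most $1/2$ for all large sizes.

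## 3 LinAudit for Multi-Agent Bandits

Adaptive features can be aligned with the current estimation error, so past data cannot certify the present action set. Later noise, however, has conditional mean zero. LinAudit uses later observations to audit earlier action sets, and keeps an estimate that passes every audit. Complete proofs are in Appendix A.

### 3.1 Reweighting the Joint Actions

Call $w:[d]^n\to(0,1]$ a *weight* if $1/w(a)$ is a sum of per-agent terms. Its *weighted set* is $K=\{w(a)\phi(a):a\in[d]^n\}$. We write $h_K(v)=\max_{x\in K}|\langle v,x\rangle|$.

For any additive $f$, we can maximize $w(a)f(a)$ in polynomial time. The optimum is the root of $\lambda\mapsto\max_a[f(a)-\lambda/w(a)]$. This function is strictly decreasing, piecewise linear with at most $nd^2$ breakpoints, and evaluated agent by agent. In particular, linear optimization over $K$ is efficient.

For $G\ge1$, a list $b_1,\dots,b_k\in K$ is a *$G$-design* if
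$$h_K(v)^2\le\frac{\|v\|^2}{T^2}+\frac Gk\sum_{i=1}^k\langle b_i,v\rangle^2\qquad\text{for all }v.\tag{1}$$

### 3.2 Deriving LinAudit and Analyzing Regret

**The estimator.** Round $T$ up to $2^\ell$ with $\ell\ge1$. An estimator with accuracy $\Delta\le1$ receives adaptively chosen weighted sets $K_t$, each with a $G$-design. It queries $x_t\in K_t$ and sees $y_t=\langle\theta^*,x_t\rangle+\zeta_t$, where $\zeta_t$ is conditionally subgaussian with variance proxy $2$. Write $h_t=h_{K_t}$. The estimator *errs* in round $t$ if $h_t(\theta^*-\theta_{t-1})>\Delta$.

Let $\theta_0=0$ and $V_0=I$, and write $\|v\|_t^2=v^\top V_t^{-1}v$. For a large constant $C_1$, set
$$\alpha=\sqrt{G/m},\qquad\delta=\Delta/(6\ell),\qquad\tau=\delta/(C_1\sqrt{\alpha L}).$$
In round $t$, draw $\lceil40L\rceil$ vectors $\gamma\sim\mathcal N(0,V_{t-1}^{-1})$. There are two kinds of rounds.

- **Regression round.** If some $x\in K_t$ has $|\langle\gamma,x\rangle|>\tau$ for one of the draws, or some design point has $\alpha\|x\|_{t-1}^2>1$, query that point. Set $V_t=V_{t-1}+x_tx_t^\top$ and $P_t=I$.
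- **Audit round.** Otherwise, query a uniformly random design point. Set $V_t=V_{t-1}$ and $P_t=I-\alpha x_tx_t^\top V_t^{-1}$.

In a regression round, let $\hat y_t$ be the ridge prediction $\langle x_t,V_{t-1}^{-1}\sum_{s<t}x_sy_s\rangle$, clipped to $[-1,1]$. Define
$$\Phi_t(\theta)=\|\theta\|^2+\sum_{s\le t}(\langle x_s,\theta\rangle-\hat y_s)^2 .$$
Both sums run over regression rounds only.

Let $R_{s,t}=P_t\cdots P_{s+1}$, with $R_{s,s}=I$. Let $c_{s,r}=\alpha R_{s,r-1}^\top V_r^{-1}x_r$ if $r$ is an audit round, and $c_{s,r}=0$ otherwise. The parameters that pass all audits form the convex set
$$\mathcal C_t=\Big\{\theta:\|\theta\|\le2,\ \ h_s\Big(\sum_{r=s+1}^{t'}c_{s,r}\big(y_r-\langle x_r,\theta\rangle\big)\Big)\le\delta\ \text{ for all audit rounds }s\text{ and }s<t'\le t\Big\}.$$
The estimate $\theta_t\in\mathcal C_t$ minimizes $\Phi_t$ within $1/T$. We compute it by the ellipsoid method, and set $\theta_t=0$ if that method finds no feasible point.

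**Algorithm 1 (LinAudit).** Let $\Delta_k=2^{1-k}$. For each level $k=1,\dots,\bar k$, keep an estimator with accuracy $\Delta_k/(6k)$ and current estimate $\theta^{(k)}$. Put $\theta^{(0)}=0$. In every round:

1. Define the estimated gaps $g_k(a)=\max_b\langle\theta^{(k)},\phi(b)-\phi(a)\rangle$, and let $\hat a_k$ be greedy for $\theta^{(k)}$. Level $k$ uses the weight $w_k(a)=\big(1+\sum_{j<k}g_j(a)/\Delta_j\big)^{-1}$.
2. The *default action* is $\hat a_k$ for the largest $k\ge0$ such that $g_j(\hat a_k)\le2\Delta_j$ for all $j\le k$.
3. Select level $k$ with probability $\pi_k=2^{k-1-\bar k}$. With the remaining probability, play the default action.
4. Give the selected estimator its weighted set and a design. If it queries $w_k(a)\phi(a)$, then with probability $w_k(a)$ play $a$ and report the reward. Otherwise play the default action and report $0$.

**Theorem 1 [Regret Bound of LinAudit].** With suitable designs and $\bar k$, LinAudit runs in polynomial time and satisfies
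$$\mathrm{Reg}_T=\tilde O\Big(\min\big\{p^{3/4}m^{3/8},\ d^{1/4}\sqrt{np}\big\}\sqrt T\Big).$$
If its designs are computed by exhaustive search, then $\mathrm{Reg}_T=\tilde O(p^{3/4}m^{1/4}\sqrt T)$.

**Proof sketch.** (i) There are $\tilde O(\alpha pm/\Delta^2)$ regression rounds. (ii) The unaudited part of the past errors gains $O(1+G/\alpha)$ in expected squared norm per error, while the estimates have quadratic variation $\tilde O(p)$. This limits the errors in audit rounds to $\tilde O(p(1+G/\alpha)/\Delta^2)$. (iii) Combining the levels gives regret $\tilde O(\sqrt{pT}(Gm)^{1/4})$. (iv) A $\kappa$-approximation of the largest bonus gives $G=\tilde O(\kappa^2p)$.

### 3.3 Joint Action Selection

**Theorem 2 [Approximability of the Bonus].**

**(a)** Given a weighted set $K$ and $M\in\mathbb R^{p\times p}$, a deterministic polynomial-time algorithm finds $x\in K$ with $\|Mx\|\ge\max_{x'\in K}\|Mx'\|/(5m^{1/4})$.

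**(b)** Under Assumption 1, no polynomial-time algorithm achieves ratio $m^{1/4-\epsilon}$ for a fixed $\epsilon>0$, even when $n=p$ and $w\equiv1$.

With $M^\top M=V^{-1}$, the objective is the usual exploration bonus. For general features, part (b) therefore excludes every constant ratio.

## 4 Lower Bounds

**Theorem 3 [Lower Bound in Polynomial Time].** Suppose Assumption 1 holds. Fix $\gamma_1>0$, $\gamma_2>1$, $\gamma_3\ge3$ and $\epsilon>0$. Let $n=\lceil p^{\gamma_1}\rceil$, $d=\lceil p^{\gamma_2}\rceil$ and $T=\lceil p^{\gamma_3}\rceil$. For every polynomial-time learner and all large $p$, some environment with standard Gaussian noise forces
$$\mathrm{Reg}_T\ge p^{3/4}m^{3/8-\epsilon}\sqrt T .$$

**Proof sketch.** In each phase, half of the active agents own an action that leans slightly in a common hidden direction. Together these actions form a long joint action, which is correlated with the unlearned part of $\theta^*$. The environment damps directions that the learner has already measured. The rewards of a whole phase can then be simulated from one isotropic observation. That observation reveals no more about the hidden direction than one known vertex of a planted clique.

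**Theorem 4 [Lower Bound with Unlimited Computation].** There are constants $d_0,p_0$ such that, if $d\ge d_0$, $nd\ge p\ge p_0$ and $T\ge p^3$, every learner has worst-case regret $\Omega(p^{3/4}m^{1/4}\sqrt T/\ln^2p)$.

**Corollary 5 [The Price of Efficiency].** Under the hypotheses of Theorem 3, the best polynomial-time regret exceeds the minimax regret by a factor $m^{1/8+o(1)}$. If instead $p=nd$ and the hypotheses of Theorem 4 hold, both are $\tilde\Theta(nd^{3/4}\sqrt T)$.

The corollary follows by comparing Theorems 1, 3 and 4.

## 5 Conclusions

With adaptive features, an additive representation allows efficient and nearly optimal exploration when its dimension is $nd$. When many per-agent actions share fewer parameters, and planted cliques are hard to detect, efficiency costs the eighth root of $\min\{n,p\}$. LinAudit attains this rate.

**Limitations:** The results concern the bandit problem, not a full tree search. The lower bounds use adaptive features and do not apply to fixed $n$-hot features. The polynomial-time rate remains open for $p/m\ll d\le p$. LinAudit stores past action sets and has not been tested experimentally.

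## References

[1] S. Tang, J. Chen, T. Lan. MALinZero: Efficient low-dimensional search for mastering complex multi-agent planning. NeurIPS 2025.

[2] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS 2011.

[3] S. Agrawal, N. Goyal. Thompson sampling for contextual bandits with linear payoffs. ICML 2013.

[4] R. Zhang, H. Hadiji, R. Combes. Tractable instances of bilinear maximization: Implementing LinUCB on ellipsoids. arXiv:2511.07504.

[5] T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.

[6] W. Chu, L. Li, L. Reyzin, R. Schapire. Contextual bandits with linear payoff functions. AISTATS 2011.

[7] Y. Zhu, D. Foster, J. Langford, P. Mineiro. Contextual bandits with large action spaces: Made practical. ICML 2022.

[8] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.

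[9] A. Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.

[10] Y. Deshpande, L. Mackey, V. Syrgkanis, M. Taddy. Accurate inference for adaptive linear models. ICML 2018.

[11] S. O. Chan, D. Papailiopoulos, A. Rubinstein. On the approximability of sparse PCA. COLT 2016.

[12] L. Guth, D. Maldague, J. Urschel. Estimating the matrix $p\to q$ norm. Preprint, 2023.

[13] Z. Ma, Y. Wu. Computational barriers in minimax submatrix detection. Annals of Statistics, 2015.

[14] M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT 2018.

[15] A. Smith, A. Thakurta. Fully adaptive composition for Gaussian differential privacy. Preprint, 2022.

[16] M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. COLT 2020.

[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

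[18] S. Bubeck. Convex optimization: Algorithms and complexity. Foundations and Trends in Machine Learning, 2015.

[19] N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. Journal of Algorithms, 1986.

## A Proof of Theorems

### A.1 Proof of Theorem 1

**Setup.** In an audit round $\alpha\|x_t\|_t^2\le1$, so
$$\|P_tv\|_t^2\le\|v\|_{t-1}^2-\alpha\langle x_t,V_t^{-1}v\rangle^2.\tag{2}$$
In a regression round, $\|P_tv\|_t\le\|v\|_{t-1}$. The elliptical potential lemma [2] gives $\sum\|x_t\|_{t-1}^2\le2pL$, summed over regression rounds. Write $\xi_t=\theta^*-\theta_t$ and $\Phi^*=\Phi_T(\theta^*)$.

We use Talagrand's comparison inequality [17, Section 8.6] in the following form. Suppose $\mathbb Ee^{\langle Z,u\rangle}\le e^{u^\top\Sigma u/2}$ for all $u$, and let $\gamma\sim\mathcal N(0,\Sigma)$. Then, with probability at least $1-2e^{-z^2}$,
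$$h_K(Z)\le C\Big(\mathbb Eh_K(\gamma)+z\max_{u\in K}\sqrt{u^\top\Sigma u}\Big).$$

**Lemma 1 (Valid Audits).** There is an event $\mathcal G$ of probability at least $1-1/T$ on which:

1. There are $\tilde O(\alpha pm/\Delta^2)$ regression rounds.
2. Every $\mathcal C_t$ contains $\theta^*$, and the ellipsoid method finds $\theta_t$ in polynomial time.
3. $|\langle(I-R_{s,r})u,\xi_t\rangle|\le3\delta/2$ for all audit rounds $s$, all $u\in\pm K_s$ and all $s\le r\le t$.

*Proof.* Each failure probability below is at most $1/(3T)$ for suitable constants.

First, all draws satisfy $|\langle\gamma,x\rangle|\le C\sqrt{mL}\,\|x\|_{t-1}$ for all $x\in K_t$. For $m=n$ this is a union bound over $d^n$ points. For $m=p$ it follows from Cauchy–Schwarz and a $\chi^2$ tail bound. Each regression round then has $\|x_t\|_{t-1}^2\ge\min\{\tau^2/(C^2mL),1/\alpha\}$, which proves item 1.

Next let $W_t=\mathbb E_\gamma h_t(\gamma)$. We have $\max_{x\in K_t}\|x\|_{t-1}^2\le\frac\pi2W_t^2$, so the Gaussian Poincaré inequality gives $\operatorname{Var}h_t(\gamma)\le\frac\pi2W_t^2$. If $W_t>2\tau$, the Paley–Zygmund inequality gives $\Pr(h_t(\gamma)>\tau)\ge1/11$. Hence, outside a second failure event, $W_s\le2\tau$ in all audit rounds.

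Let $Z_{s,t}=\sum_{r=s+1}^tc_{s,r}\zeta_r$. Telescoping (2) gives
$$\sum_r\langle c_{s,r},u\rangle^2\le\alpha\|u\|_s^2\qquad\text{for every }u .$$
Each $c_{s,r}$ is determined before $\zeta_r$. Given the history through round $s$, the comparison inequality therefore applies to $Z_{s,t}$ with $\Sigma=2\alpha V_s^{-1}$. Outside a third failure event, $h_s(Z_{s,t})\le C'\sqrt{\alpha L}\,\tau\le\delta/2$ for all audit rounds $s$ and all $t>s$.

Since $R_{s,r-1}-R_{s,r}=x_rc_{s,r}^\top$,
$$\sum_{r=s+1}^tc_{s,r}\big(y_r-\langle x_r,\theta\rangle\big)=(I-R_{s,t})^\top(\theta^*-\theta)+Z_{s,t}.$$
For $u\in K_s$ we have $\|R_{s,t}u\|\le\sqrt{1+T}\,\|R_{s,t}u\|_t\le\sqrt{1+T}$. Thus $\mathcal C_t$ contains the ball of radius $\delta/(6T)$ around $\theta^*$. Linear optimization over the sets $K_s$ supplies a separation oracle. Given such an oracle and inner and outer radii, the ellipsoid method returns a feasible $1/T$-minimizer of a bounded convex function in time polynomial in $p$ and the logarithms of these bounds [18, Theorem 2.4]. This proves item 2. Item 3 follows from the last display and $\theta_t\in\mathcal C_t$. ∎

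**Lemma 2 (Stability).** $\mathbb E\Phi^*=O(pL)$. On $\mathcal G$, we have $\|\xi_T\|_{V_T}^2\le2\Phi^*+4$, and for all $t_1<t_1'\le t_2<t_2'\le\cdots$,
$$\sum_i\|\xi_{t_i}-\xi_{t_i'}\|_{V_{t_i}}^2\le2\Phi^*+4 .$$

*Proof.* Let $Y_t=\sum_{s\le t}x_s\zeta_s-\theta^*$, summed over regression rounds. The ridge error is $V_t^{-1}Y_t$. In a regression round, the Sherman–Morrison formula gives
$$\mathbb E_{\zeta_t}\|Y_t\|_t^2\le\|Y_{t-1}\|_{t-1}^2-\tfrac12\langle x_t,V_{t-1}^{-1}Y_{t-1}\rangle^2+2\|x_t\|_{t-1}^2 .$$
Summing proves the first claim, since clipping only reduces the error.

Let $\theta_t^\circ$ minimize $\Phi_t$ on $\mathcal C_t$, with value $F_t$. The sets decrease and the functions increase, so $0\le F_t\le F_{t'}\le\Phi^*$ for $t\le t'$. For $\theta\in\mathcal C_t$ we have $\|\theta-\theta_t^\circ\|_{V_t}^2\le\Phi_t(\theta)-F_t$. Applying this to $\theta_t$ and $\theta_{t'}$ gives
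$$\|\theta_t-\theta_{t'}\|_{V_t}^2\le2(F_{t'}-F_t)+4/T,$$
and these bounds telescope. Applying it to $\theta_T$ and $\theta^*$ bounds $\xi_T$. ∎

**Lemma 3 (Error Bound).** The expected number of errors is $\tilde O(p\sqrt{Gm}/\Delta^2)$.

*Proof.* Lemma 1 covers regression rounds. If $s$ is an audit round with an error, choose $u_s\in\pm K_s$ with $\langle u_s,\xi_{s-1}\rangle>\Delta$. Otherwise set $u_s=0$. This choice is made before $x_s$ is drawn. Let $E$ count the nonzero $u_s$.

*Step 1: the unaudited part.* For an interval $I=(s_0,e]$, let $q_I=\sum_{s\in I}R_{s,e}u_s$. It is the last term of the recursion $q_{s_0}=0$, $q_t=P_tq_{t-1}+u_t$. We always have $\|q_t\|_t\le T$, and this norm does not increase when $u_t=0$.

Suppose $u_t\ne0$, and put $v=V_t^{-1}q_{t-1}$. By (2), $\|u_t\|_t\le1$ and $\alpha\|x_t\|_t^2\le1$,
$$\begin{aligned}\|q_t\|_t^2-\|q_{t-1}\|_{t-1}^2&\le-\alpha\langle x_t,v\rangle^2+2\langle u_t,v\rangle+2\sqrt\alpha\,|\langle x_t,v\rangle|+1\\&\le-\tfrac\alpha2\langle x_t,v\rangle^2+2\langle u_t,v\rangle+3 .\end{aligned}$$
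Let $z$ be the mean of $\langle x_t,v\rangle^2$ over the design. Since $\|v\|\le T$, (1) gives $\langle u_t,v\rangle\le1+\sqrt{Gz}$. The expected increment is thus at most
$$5+2\sqrt{Gz}-\alpha z/2\le\Gamma:=5+2G/\alpha .$$
Let $S_k$ be the sum of $\|q_I\|_e^2$ over the dyadic intervals of length $2^k$. We conclude that $\mathbb ES_k\le\Gamma\,\mathbb EE$.

*Step 2: chaining in time.* For each $s$ put $e_k=2^k\lceil s/2^k\rceil$, so that $e_0=s$ and $e_\ell=T$. Telescoping gives
$$\begin{aligned}\langle u_s,\xi_{s-1}\rangle={}&\langle u_s,\xi_{s-1}-\xi_s\rangle+\sum_{k<\ell}\langle R_{s,e_k}u_s,\xi_{e_k}-\xi_{e_{k+1}}\rangle+\langle R_{s,T}u_s,\xi_T\rangle\\&+\sum_{k<\ell}\langle(R_{s,e_k}-R_{s,e_{k+1}})u_s,\xi_{e_{k+1}}\rangle .\end{aligned}$$
On $\mathcal G$, the second line is at most $3\delta\ell=\Delta/2$. Sum over $s$, and group the terms of order $k$ by dyadic intervals of length $2^k$. For fixed $k$, the nonempty intervals $(e_k,e_{k+1}]$ of different groups are disjoint. Cauchy–Schwarz and Lemma 2 give, on $\mathcal G$,
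$$\frac\Delta2E\le\sqrt{2\Phi^*+4}\,\Big(\sqrt{S_0}+\sum_{k=0}^\ell\sqrt{S_k}\Big).$$
Taking expectations yields $\mathbb EE\le1+O(\ell/\Delta)\sqrt{pL\,\Gamma\,\mathbb EE}$. Hence $\mathbb EE=\tilde O(p\Gamma/\Delta^2)$. Finally, $\alpha m=G/\alpha=\sqrt{Gm}$. ∎

For the next lemma and for Theorem 2, we normalize a weighted set as follows. Let $a^0$ maximize $w$, and rescale so that $w(a^0)=1$. Then $1/w(a)=1+\chi(a)$, where $\chi(a)=\sum_i\chi_{i,a_i}$, $\chi_{ij}\ge0$ and $\chi_{i,a_i^0}=0$.

**Lemma 4 (Designs).** Designs with $G=O(p\sqrt m\,L)$ and with $G=O(nd)$ can be computed in polynomial time. Exhaustive search gives $G=O(pL)$.

*Proof.* Suppose we can maximize $\|Mx\|$ over $K$ within a factor $\kappa$. Start the list with any point, and put $\Sigma=(\kappa T)^{-2}I+\sum_ib_ib_i^\top$. While the approximate maximizer of $\|x\|_{\Sigma^{-1}}$ has norm above $1$, append it.

Each step doubles $\det\Sigma$. A list of length $k$ therefore satisfies $2^{k-1}\le(1+k\kappa^2T^2)^p$. At termination, $h_K(v)^2\le\kappa^2v^\top\Sigma v$. For $\kappa=5m^{1/4}$, from Theorem 2(a), and for $\kappa=1$, this gives $k=O(pL)$ and $G=O(\kappa^2pL)$.

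For $G=O(nd)$, we list the weighted features of $a^0$ and of the following deviations from $a^0$.

- If $\chi_{ij}>1$, put $\omega_{ij}=\chi_{ij}^2$. List the action in which only agent $i$ switches to $j$, and another copy of $a^0$.
- If $\chi_{ij}\le1$, let $N_{ij}$ be the largest power of two not exceeding $\min\{n,1/\chi_{ij}\}$, and put $\omega_{ij}=1/N_{ij}$. For each $j$ and $N$, split the agents with $N_{ij}=N$ into as few groups of size at most $N$ as possible. Give the members of a group distinct columns of an $N\times N$ Hadamard matrix. For each row, list two actions: the members with sign $+$ switch to $j$, or those with sign $-$ do. Both have weight at least $1/2$.

The list has at most $6nd+1$ entries. Fix $v$. Let $f_{ij}=\langle v,\phi_i(j)-\phi_i(a_i^0)\rangle$, and let $S$ be the sum of $\langle b,v\rangle^2$ over the list. Apply $x^2+y^2\ge(x-y)^2/2$ to each listed pair, and use the orthogonality of Hadamard columns. This gives $S\ge\frac18\sum_{i,j}f_{ij}^2/\omega_{ij}$.

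Also $\sum_i\omega_{i,a_i}\le\chi(a)^2+2\chi(a)+2\le2(1+\chi(a))^2$. By Cauchy–Schwarz, $w(a)|\sum_if_{i,a_i}|\le4\sqrt S$. Since $|\langle v,\phi(a^0)\rangle|\le\sqrt S$, we obtain $h_K(v)\le5\sqrt S$. ∎

*Proof of Theorem 1.* The report in step 4 has the required mean, and its noise has variance proxy at most $5/4$. So Lemma 3 applies to each level on the rounds in which it is selected, padded with sets $\{0\}$. Write its bound as $B/\Delta^2$, where $B=\tilde O(p\sqrt{Gm})$.

Fix a round, and let $g_*\le2$ be the true gap function. Say that level $k$ errs if it would err when selected. Call it *calibrated* if $|g_k-g_*|\le\frac12(\Delta_k+g_*)$ for all actions. Level $0$ is calibrated.

If all levels below $k$ are calibrated, then $1/w_k\le\frac{3k}2(1+g_*/\Delta_k)$. If in addition level $k$ does not err, then
$$|\langle\theta^*-\theta^{(k)},\phi(a)\rangle|\le\tfrac14\big(\Delta_k+g_*(a)\big)\qquad\text{for all }a .$$
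The optimal values under the two parameters then differ by at most $\Delta_k/4$, so level $k$ is calibrated.

Let $k^*$ be the largest $k$ such that levels $1,\dots,k$ do not err. Levels $0,\dots,k^*$ are calibrated, which has two consequences.

- We have $g_*(\hat a_{k^*})\le\Delta_{k^*}$, so $\hat a_{k^*}$ passes the test in step 2. The default action therefore has $g_{k^*}\le2\Delta_{k^*}$, and hence $g_*\le5\Delta_{k^*}$.
- For $j=\min\{k-1,k^*\}$, we have $w_kg_*\le(2g_j+\Delta_j)/(1+g_j/\Delta_j)\le2\Delta_j$.

Since $\pi_k\Delta_k=2^{-\bar k}$, the expected regret of the round is at most $7\Delta_{k^*}+4\bar k2^{-\bar k}$.

Whether level $k$ errs is decided before the level is selected. It therefore errs in at most $36k^2B/(\pi_k\Delta_k^2)$ rounds in expectation. If $k^*<\bar k$, then level $k^*+1$ errs. Summing over rounds,
$$\mathrm{Reg}_T=O\big(\bar kT2^{-\bar k}+\bar k^3B2^{\bar k}\big).$$
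Take $2^{\bar k}\asymp\sqrt{T/B}$, or use $\mathrm{Reg}_T\le2T$ if $T\le4B$. This gives $\tilde O(\sqrt{pT}(Gm)^{1/4})$, and Lemma 4 completes the proof. ∎

### A.2 Proof of Theorem 2

*Proof of part (a).* Use the normalization above. Put $v_0=M\phi(a^0)$ and $v_{ij}=M(\phi_i(j)-\phi_i(a_i^0))$. A *sub-action* of $a$ resets some agents to $a^0$, and its weight lies in $[w(a),1]$. The algorithm tries the following candidates.

1. The action $a^0$.
2. A maximizer of $\langle q,Mx\rangle$ over $K$, for each $q=v_{ij}/\|v_{ij}\|$ with $v_{ij}\ne0$, and for each $q=\pm\sigma/\sqrt p$. Here $\sigma$ ranges over a $4$-wise independent family of sign vectors of polynomial size [19].
3. Two sub-actions of a maximizer $a'$ of $w(a)\sum_i\|v_{i,a_i}\|$. Choose signs $s_i$ greedily so that $\|\sum_is_iv_{i,a_i'}\|^2\ge\sum_i\|v_{i,a_i'}\|^2$, and keep either sign class.

Let $F$ be the largest norm found, so $\|v_0\|\le F$. Let $a^*$ be optimal, and write
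$$w^*=w(a^*),\qquad v_i=v_{i,a_i^*},\qquad u=w^*\sum_iv_i,\qquad S=w^*\sum_i\|v_i\| .$$
For each tested $q$, the sub-action of $a^*$ that keeps the agents with $\langle q,v_i\rangle>0$ shows that
$$w^*\sum_i\langle q,v_i\rangle_+\le2F.\tag{3}$$

Taking $q=v_i/\|v_i\|$ in (3) gives $\langle v_i,u\rangle\le2F\|v_i\|$. Hence $\|u\|^2\le2FS$.

The second and fourth moments give $\mathbb E|\langle\sigma,v\rangle|\ge\|v\|/\sqrt3$. Averaging (3) over $q=\pm\sigma/\sqrt p$ yields $S\le4\sqrt{3p}\,F$.

One of the candidates in item 3 has norm at least $S/(2\sqrt n)-\|v_0\|$. Hence $S\le4\sqrt n\,F$.

Thus $S\le7\sqrt m\,F$, and the optimum is at most $F+\|u\|\le(1+\sqrt{14}\,m^{1/4})F\le5m^{1/4}F$. ∎

For the hardness results, fix $\epsilon_0\in(0,1/3)$ and set
$$D=\lceil n^{1+\epsilon_0}\rceil,\qquad k=\lfloor n^{1/2-\epsilon_0}\rfloor,\qquad\rho=\sqrt k/\ln n .$$
Consider vectors $z_0$ and $z_{ij}$ in $\mathbb R^n$, for $i\in[n]$ and $j\in[D]$. Under $\mathcal D_0$ they are independent standard Gaussians. Under $\mathcal D_1$, a common vector $y$ is added to $z_0$ and to $n$ uniformly chosen $z_{ij}$. Here $y$ is $1/\ln n$ times the indicator of a uniform $k$-subset, so $\|y\|=\rho$.

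**Lemma 5 (Hidden Alignment).** Under Assumption 1, polynomial-time tests distinguish $\mathcal D_0$ from $\mathcal D_1$ with advantage at most $1/2+o(1)$.

*Proof.* Start from an $\lfloor n/3\rfloor\times nD$ binary matrix with a possible $k\times n$ plant. Draw a uniform column $b\in\{0,1\}^n$. With probability $1-o(1)$ it has at least $n/3$ ones. Place the input rows at random positions where $b$ equals one, fill the other rows with fair bits, and append $b$.

In the null case, the result is uniform up to total variation $o(1)$. In the planted case, the planted rows form a uniform $k$-subset of the ones of $b$. This is also their conditional law when $b$ is itself a planted column. The two laws differ only through the number of ones in $b$, which is $\mathrm{Bin}(n,\frac12)$ or $k+\mathrm{Bin}(n-k,\frac12)$. These are at total variation distance $O(k/\sqrt n)=o(1)$.

Let $\varphi_0$ and $\varphi_1$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(1/\ln n,1)$. Replace each one by a sample from $\varphi_1$. Replace each zero by a sample from the density proportional to $(2\varphi_0-\varphi_1)_+$. The negative part of $2\varphi_0-\varphi_1$ has mass $e^{-\Omega(\ln^2n)}$, so a fair bit becomes $\mathcal N(0,1)$ up to that error. A union bound over the entries completes the proof. ∎

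A standard Gaussian $a\times b$ matrix has operator norm at most $\sqrt a+\sqrt b+z$ with probability at least $1-e^{-z^2/2}$. Consequently, the following hold with probability $1-o(1)$.

- **(N)** Under $\mathcal D_0$, every matrix formed from at most one $z_{ij}$ per agent has norm at most $\frac13\sqrt n\ln n$. This is a union bound over $D^n$ choices.
- **(P)** Under $\mathcal D_1$, all $\|z_{ij}\|\le2\sqrt n$, and $n'=\lceil n/2\rceil$ agents own a shifted vector $y+z_i'$. The matrix $Z'$ with these columns $z_i'$ has norm at most $3\sqrt n$. For the count, each agent is missed with probability at most $1/e$, these events are negatively correlated, and Chebyshev's inequality applies.

*Proof of part (b).* Give agent $i$ the features $z_{ij}$ and $0$, and take $M=I$. Under (N), every joint action has norm at most $n\ln n$. Under (P), one has norm at least $n\rho/2-3n$. For $\epsilon_0<\epsilon$, an $n^{1/4-\epsilon}$-approximation separates the two cases, contradicting Lemma 5. ∎

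### A.3 Proof of Theorem 3

**Lemma 6 (Simulating Rewards).** Suppose $a_1,\dots,a_N$ are chosen adaptively and always satisfy $\sum_ta_ta_t^\top\preceq\lambda I$. Then the rewards $\langle a_t,\theta\rangle+\mathcal N(0,1)$ can be generated online, in polynomial time, from $\tilde\theta\sim\mathcal N(\theta,I/(2\lambda))$ alone.

*Proof.* Let $A$ have rows $a_t^\top$. Generate $X\sim\mathcal N(A\tilde\theta,I-AA^\top/(2\lambda))$ one coordinate at a time. The conditional law of $X_t$ involves only $a_1,\dots,a_t$.

Fix all other randomness, so that $A=A(X)$. Given $\tilde\theta$, the density of the rewards at a point $X$ is this Gaussian density with $A=A(X)$. Integrating over $\tilde\theta$ at fixed $X$ gives the density of $\mathcal N(A\theta,I)$ at $X$, which is the true density. ∎

**The environment.** This construction also serves for Theorem 4. Draw $\theta\sim\mathcal N(0,I_p)$. All joint features will have norm at most $\bar r=p/(2\sqrt T)\le1/(2\sqrt p)$. Dividing $\theta$ by $2\sqrt p$ and multiplying the features by $2\sqrt p$ gives a legal instance unless $\|\theta\|>2\sqrt p$. That event contributes only $e^{-\Omega(p)}\sqrt T$ to the expected regret. It therefore suffices to bound the regret averaged over $\theta$.

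There are $J\ge2$ phases of $\lfloor T/J\rfloor$ rounds, and any remaining rounds have zero features. The parameters are $c=J^{-1/2}$, $\lambda\in[1/p,c^2]$ and $\beta>0$.

We maintain that $\theta\sim\mathcal N(\mu,\sigma^2I)$ given all variables drawn in earlier phases, apart from the noise terms $U''$ below and those in $\tilde\theta$ and the rewards. Initially $\mu=0$ and $\sigma=1$. Put $\sigma_1^{-2}=\sigma^{-2}+2\lambda$. A phase proceeds as follows.

1. Draw a fresh *template*: vectors $z_i(j)\in\mathbb R^N$ and a unit vector $\hat y\in\mathbb R^N$, where $N\le2p$.
2. Set $U=c(\theta-\mu)\hat y^\top+U''$, where $U''$ has independent rows with law $\mathcal N(0,I-c^2\sigma_1^2\hat y\hat y^\top)$.
3. Define base features $\psi_i(j)=\beta Uz_i(j)$. If $\sum_i\max_j\|\psi_i(j)\|>\bar r$, replace them all by zero.
4. Let $Q$ initially be the projection onto the span of $\mu$. In each round, show the features $(I-Q)\psi_i(j)$. If the learner's joint action has base feature $x$, put $a=(I-Q)x$ and update $Q\leftarrow Q+aa^\top/\lambda$.

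Since $\|x\|^2\le\lambda$, we have $aa^\top/\lambda\preceq(I-Q)^2\preceq I-Q$. By induction, $0\preceq Q\preceq I$, $Q\mu=\mu$, and $\sum aa^\top\preceq\lambda I$ within the phase.

By Lemma 6, we may regard the rewards of the phase as generated from one $\tilde\theta\sim\mathcal N(\theta,I/(2\lambda))$. The actual environment draws $\tilde\theta$ from its conditional law when the phase ends, which gives the same joint distribution.

Given the past and $\tilde\theta$, the law of $\theta$ is $\mathcal N(\mu+\nu,\sigma_1^2I)$. Here $\nu$ is a centered Gaussian vector with covariance $(\sigma^2-\sigma_1^2)I\preceq2\lambda I$. By the choice of $U''$,
$$U=c\,\nu\hat y^\top+U',\tag{4}$$
where $U'$ is a standard Gaussian matrix independent of the past, of $\tilde\theta$ and of the template.

Conditioning further on $U$ and the template, $\theta$ is Gaussian with mean $\mu+\nu+c\sigma_1^2U'\hat y$ and covariance $\sigma_1^2(1-c^2\sigma_1^2)I$. The rewards add no further information. This defines the next $\mu$ and $\sigma$. The precision grows by at most $2\lambda+2c^2$ per phase, so $\sigma_1^2\ge1/5$ throughout.

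Under this conditioning, the mean reward of a base action $x$ is
$$f(x)=\big\langle(I-Q)x,\ (1-c^2\sigma_1^2)\nu+c\sigma_1^2U\hat y\big\rangle.\tag{5}$$
Both of our applications have $c\sqrt\lambda=o(1)$. With probability $1-o(1)$, therefore,
$$\|\nu\|\le2\sqrt{\lambda p},\qquad\|U\|\le3\sqrt p,\qquad\|U\hat y\|=(1+o(1))\sqrt p.\tag{6}$$

*Proof of Theorem 3.* Give all but $m$ agents zero features, so that we may assume $n=m\le p$. Fix $\epsilon_0<\min\{\epsilon/3,\gamma_2-1,1/3\}$, and set
$$b=\lceil p/n\rceil,\quad J=\lceil2\sqrt p/\rho\rceil,\quad\lambda=c^2,\quad\omega=n^{-3\epsilon_0},\quad r=\sqrt{\omega p/T},\quad\beta=\frac r{n\sqrt p\,\ln n}.$$
For the template, draw $(z_{ij})$ and $y$ from $\mathcal D_1$, and draw $l^*$ uniformly from $[b]$. Agent $i$ has the vectors $e_l\otimes z_{ij}$ for $l\in[b]$ and $j\in[D]$, and its remaining actions are zero. This is possible because $bD<d$ for large $p$. Put $\hat y=e_{l^*}\otimes y/\rho$ and write $U=[U_1,\dots,U_b]$.

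Call a base action *short* if its norm is at most $r$. For a uniformly random round of the $J$ phases, let $\mathcal E$ be the event that:

- (i) all base actions played in its phase, through this round, are short;
- (ii) the greedy base actions for the direction $-(I-Q)\nu$ and for all directions $Q\psi_i(j)$ are short;
- (iii) $\|QU_{l^*}\|_F^2\le100\,\omega pn$.

*Step 1: $\Pr(\mathcal E)\ge0.3$ for large $p$.* We build a test for Lemma 5. It picks the round, simulates the earlier phases by itself, and draws $\tilde\theta$. It uses its input $(z_{ij})$ in the current template.

Let $s=c\|\nu\|/\rho$. With probability $1-o(1)$, we have $s\le2\sqrt p/(J\rho)\le1$; otherwise set $s=1$. With $\hat\nu=\nu/\|\nu\|$ and fresh standard Gaussians $z'$ and $U_0$, the test sets
$$U_{l^*}=\hat\nu\big(sz_0+\sqrt{1-s^2}\,z'\big)^\top+(I-\hat\nu\hat\nu^\top)U_0 .$$
The other blocks are fresh standard Gaussian matrices. The test runs the learner with the rewards of Lemma 6 and checks $\mathcal E$. This takes polynomial time. Under $\mathcal D_1$ it reproduces (4), and hence the true process, up to total variation $o(1)$.

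Under $\mathcal D_0$, the matrix $U$ is standard Gaussian, and $l^*$ is independent of $U$ and of the run. By (N), the template vector of every joint action has norm at most $\frac13n\ln n$. So all base actions are short with probability $1-o(1)$. Then (i) and (ii) hold, and $\operatorname{tr}Q\le1+Tr^2\le2\omega p$. Consequently
$$\sum_l\|QU_l\|_F^2\le\|U\|^2\operatorname{tr}Q\le18\,\omega pn\cdot b .$$
By Markov's inequality over $l^*$, the event $\mathcal E$ has probability at least $0.82-o(1)$ under $\mathcal D_0$. Lemma 5 now proves the claim.

*Step 2: $\mathcal E$ forces regret.* With probability at least $1/4$, the events $\mathcal E$, (P) and (6) all hold. The features are then not replaced by zero, because $\sum_i\max_j\|\psi_i(j)\|\le6\beta n\sqrt{pn}\le\bar r$.

Let the $n'$ agents of (P) play $\psi_i^*=\beta U_{l^*}(y+z_i')$, and let the others play zero. Call the resulting base action $u$, and put $\Lambda=\beta n'\rho\sqrt p$. Then
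$$\|u-\beta n'\rho\,U\hat y\|\le9\beta n\sqrt p=o(\Lambda),\qquad\|u\|=(1+o(1))\Lambda,\qquad r\le\frac{2\ln n}\rho\Lambda=o(\Lambda).$$
By (ii), $\langle Q\psi_i^*,u\rangle\le r\|Q\psi_i^*\|$. Summing over $i$ and using (iii),
$$\begin{aligned}\|Qu\|^2\le u^\top Qu&\le r\big(3\Lambda+\beta\sqrt n\,\|QU_{l^*}\|_F\|Z'\|\big)\\&\le\frac{2\ln n}\rho\Big(3+\frac{60\sqrt{\omega n}}\rho\Big)\Lambda^2=o(\Lambda^2).\end{aligned}$$
The last step uses $\sqrt{\omega n}=n^{1/2-3\epsilon_0/2}$ and $\rho^2=n^{1/2-\epsilon_0-o(1)}$.

It follows that $\langle(I-Q)u,U\hat y\rangle=(1+o(1))\Lambda\sqrt p$. By (ii), we also have $\langle u,(I-Q)\nu\rangle\ge-r\|\nu\|\ge-2cr\sqrt p$. The learner's base action $x$ is short, so $f(x)\le5cr\sqrt p$. For large $p$, (5) gives
$$f(u)-f(x)\ge c\Lambda\sqrt p/6 .$$

Regret is nonnegative on the remaining event. Since $\Lambda\ge r\rho/(2\ln n)$,
$$\mathrm{Reg}_T=\Omega(Tc\Lambda\sqrt p)=\Omega\Big(\frac{\sqrt\omega\,\rho^{3/2}}{\ln n}\,p^{3/4}\sqrt T\Big)\ge p^{3/4}n^{3/8-9\epsilon_0/4-o(1)}\sqrt T .$$
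As $9\epsilon_0/4<\epsilon$, the theorem follows. ∎

### A.4 Proof of Theorem 4

Use only $d'=\max\{d_0,\lceil p/n\rceil\}\le d$ distinct actions and $\lfloor p/d'\rfloor=\Omega(m)$ agents. Extra actions are duplicates, and extra agents have zero features. After renaming, we may assume $N=nd\in(p/2,p]$ and $d\ge d_0$.

Use the environment of Section A.3 with
$$J=\lceil2\sqrt{p/n}\rceil,\qquad\lambda=\frac{c^2}{\ln^2p},\qquad r=\frac{\sqrt{p/T}}{\ln^2p},\qquad\beta=\frac r{3\sqrt{np}} .$$
The template vectors are the coordinate vectors $e_{ij}$. Put $\hat y=e^*/\sqrt n$, where $e^*$ is a uniformly random $n$-hot vector.

Fix a round, and condition on the past, $\tilde\theta$, $U$ and the run, but not on $e^*$. By (4), the blocks of $e^*$ are independent, with probabilities
$$\pi_{ij}\propto\exp\big(c\langle\nu,Ue_{ij}\rangle/\sqrt n\big).$$
If $\|\nu\|\le2\sqrt{\lambda p}$, then $c\|\nu\|/\sqrt n\le1/\ln p$. All exponents are then $O(1/\sqrt{\ln p})$ with probability $1-o(1)$. Hence the following event, which is determined by $(\nu,U)$, has probability $1-o(1)$:
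$$\|\nu\|\le2\sqrt{\lambda p},\qquad\|U\|\le3\sqrt p,\qquad\|U\|_F^2\ge0.9\,pN,\qquad\tfrac1{2d}\le\pi_{ij}\le\tfrac2d\ \text{ for all }i,j .$$
On this event the features are not replaced by zero, and every base action has norm at most $r$. Also $\operatorname{tr}Q\le1+Tr^2\ln^2p=o(p)$. The matrix $M=U^\top(I-Q)U$ therefore satisfies $0\preceq M\preceq9pI$ and $\operatorname{tr}M\ge pN/2$.

Let $e$ be the learner's $n$-hot vector. Then
$$\mathbb E[e^{*\top}Me^*]\ge\operatorname{tr}(M\operatorname{Cov}e^*)\ge\frac{\operatorname{tr}M}{2d}-9p\sum_{i,j}\pi_{ij}^2\ge np\Big(\frac14-\frac{18}d\Big),$$
while
$$\mathbb E[e^\top Me^*]\le9p\sqrt n\,\|\pi\|\le9np\sqrt{2/d}.$$
For large $d_0$, the difference is at least $np/8$. By (5), the conditional regret of the round is at least
$$\frac{c\sigma_1^2\beta}{\sqrt n}\cdot\frac{np}8-2r\|\nu\|\ge cr\sqrt p\,\Big(\frac1{120}-\frac4{\ln p}\Big).$$
Summing over the rounds gives $\mathrm{Reg}_T=\Omega(Tcr\sqrt p)=\Omega(p^{3/4}m^{1/4}\sqrt T/\ln^2p)$. ∎
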